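# THE EXACT ORDER OF THE BEST UPPER CONSTANT IN KHINTCHINE'S INEQUALITY FOR SYMMETRIC STATISTICS, $p>2$

Claude

*Autonomous unpublished manuscript*

Ibragimov and Sharakhmetov [1, Theorem 3] proved a two-sided analogue of Khintchine's inequality for degenerate symmetric statistics of any order $m$, with unspecified constants. This paper shows how far those constants can be improved. We find the exact order in $m$ of the best upper constant for every real $p>2$, and the asymptotics of its $p$-th root as $p\to\infty$ for every $m$. We also show that the best lower constant decays exponentially in $m$ for every $p>2$.

Let $X_1,\dots,X_n$ be independent identically distributed random variables in a measurable space, and let $1\le m\le n$. As in [1], $G(p)$ is the class of real kernels $Y$ that are symmetric in their $m$ arguments and satisfy

$$E|Y(X_1,\dots,X_m)|^p<\infty,\qquad E\big(Y(X_1,\dots,X_m)\mid X_1,\dots,X_{m-1}\big)=0\quad\text{a.s.}$$

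For an $m$-element set $I\subset\{1,\dots,n\}$ write $Y_I=Y(X_i,\ i\in I)$, and put

$$T_n=\sum_{|I|=m}Y_I,\qquad S_n=\Big(\sum_{|I|=m}Y_I^2\Big)^{1/2}.$$

Denote by $A^*(p,m)$ and $B^*(p,m)$ the best constants for which

$$A^*(p,m)\,ES_n^p\le E|T_n|^p\le B^*(p,m)\,ES_n^p \tag{1}$$

holds for all $n\ge m$, all distributions of $X_1$ and all $Y\in G(p)$.

For decoupled statistics, Giné, Latała and Zinn [2, (2.18)] obtained the constants $2^{-pm}$ and $2^{pm}(p-1)^{pm/2}$. Sherman's symmetrization inequality (see [3]) and Bonami's inequality [4] give the same upper constant without decoupling:

$$B^*(p,m)^{1/p}\le\big(2\sqrt{p-1}\big)^m. \tag{2}$$

These tools are used for statistics of growing order in [3], [5], and (2) is the best general bound we know of.

Call $T_n$ *sign-symmetric* if the family $(Y_I)$ has the same law as $(Y_I\prod_{i\in I}\varepsilon_i)$, where the $\varepsilon_i$ are independent symmetric signs. For such statistics, (1) holds with the constants $1$ and $(p-1)^{pm/2}$. Ferger [6] gives the optimal constants for symmetric summands when $m=1$. For Gaussian chaos and even $p$, the Hermite polynomial maximizes the ratio of the $L_p$ and $L_2$ norms [7, Corollary 7.36]. For every $p>2$ its ratio has order $m^{-1/4}(p-1)^{m/2}$ [8]. We shall see that, without sign symmetry, both constants are exponentially worse.

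Throughout, $p>2$, $s=p/2$, $p'=p/(p-1)$, and $g,g_1,g_2,\dots$ are independent standard normal variables. The letters $c$, $C$, $C(p)$ denote positive constants that depend only on $p$ and may change from line to line. Define positive numbers $\beta_p,\gamma,\kappa_m$ by

$$\beta_p^2=\sup_{x>0}\frac{\big((1+x)^p-px\big)^{2/p}-1}{x^2},\qquad \gamma^2=\sup_{u>0}\frac{2\ln(e^u-u)}{u^2},\qquad \kappa_m^2=\frac{m^me^{-m}}{m!}.$$

By Stirling's formula, $\kappa_m\sim(2\pi m)^{-1/4}$.

**Theorem 1.** *If $p>2$, then $\beta_p>\sqrt{p-1}$, and for all $m\ge1$*

$$(p-1)^{-1/(p-2)}\,\kappa_m\,\beta_p^m\ \le\ B^*(p,m)^{1/p}\ \le\ \min\big(1,\,C(p)m^{-1/4}\big)\,\beta_p^m. \tag{3}$$

*Thus, for fixed $p>2$, the constant $B^*(p,m)$ has exact order $m^{-p/4}\beta_p^{pm}$.*

**Theorem 2.** *We have $1<\gamma<\infty$, and for every fixed $m\ge1$*

$$\lim_{p\to\infty}p^{-m/2}B^*(p,m)^{1/p}=\kappa_m\gamma^m. \tag{4}$$

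**Theorem 3.** *If $p>2$, then $A^*(p,m)\ge2^{-pm}$ for all $m\ge1$, while*

$$\limsup_{m\to\infty}A^*(p,m)^{1/m}<\min\big(1,\ 2\,(4/5)^{p/2}\big). \tag{5}$$

**Remark.** Numerically, $\gamma\approx1.056$. The number $\beta_4^2$ is the largest root of $b^3-3b^2-b+1$. So $B^*(4,m)$ has order $(10.33\ldots)^m/m$, whereas (2) gives $144^m$ and the Hermite polynomial gives order $9^m/m$.

The upper estimates of $E|T_n|^p$ use neither identical distribution nor a common kernel. They hold for any sum of completely degenerate terms $Y_I$, $|I|=m$, in independent variables.

The bound $2^{-pm}$ follows from a standard conditioning argument, and the new part of Theorem 3 is (5). We do not determine the exact base of decay of $A^*(p,m)$.

The upper bound in (3) comes from replacing the random signs of symmetrization by complex multipliers chosen so that nothing is lost on the exponential scale. Randomizing one coordinate at a time is an idea that goes back to Bourgain [9]. The factor $m^{-1/4}$ is then obtained from a complex hypercontractive inequality for these multipliers. For earlier uses of complex hypercontractivity in moment comparison, see [10], [11].

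The proofs rest on four lemmas. For $a,x\in\mathbb C$ put

$$\Phi(a,x)=|a+x|^p-p|a|^{p-2}\operatorname{Re}(\bar ax),$$

and for $x\ge0$ put $\phi(x)=\Phi(1,x)=(1+x)^p-px$. The Euclidean norm of $w=(w_0,w_1)\in\mathbb C^2$ is written $|w|$.

**Lemma 1.** *1) We have $\beta_p^2>p-1$. The supremum defining $\beta_p$ is attained at a point $x_p>0$ with $1+x_p\le(p-1)^{1/(p-2)}$.*

*2) Put $\xi=\beta_px_p$ and $q(w)=|w_1|^2|w_1-\xi w_0|^2/|w|^4$. For all sufficiently small $\epsilon>0$,*

$$\Phi(w_0,w_1/\beta_p)\le|w|^p\big(1-\epsilon q(w)\big),\qquad w\in\mathbb C^2\setminus\{0\}. \tag{6}$$

*Proof.* 1) The function $R(x)=(\phi(x)^{2/p}-1)/x^2$ tends to $1$ at infinity. Near zero,

$$R(x)=p-1+\tfrac13(p-1)(p-2)x+O(x^2).$$

Hence its supremum exceeds $p-1$ and is attained at some $x_p>0$. The equation $R'(x)=0$ is equivalent to

$$\phi(x)^{1-2/p}=(1+x)^{p-1}-(p-1)x.$$

The left side is at most $(1+x)^{p-2}$. Therefore $(1+x_p)^{p-2}\le p-1$.

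2) Let $b=\beta_p^2$ and $H(r)=(1+br^2)^s-\phi(r)$ for $r\ge0$. Then $H\ge0$, and both $H$ and $H'$ vanish at $0$ and at $x_p$. Also,

$$H''(r)/p=b(1+br^2)^{s-2}\big(1+(p-1)br^2\big)-(p-1)(1+r)^{p-2}.$$

The ratio of the two positive terms in this difference has logarithmic derivative

$$\frac{(p-2)Q(r)}{(1+r)(1+br^2)(1+(p-1)br^2)},\qquad Q(r)=(p-1)b^2r^3+(3-p)br^2+3br-1.$$

Since $(p-3)^2<9(p-1)b$, the quadratic $Q'$ is everywhere positive. So the ratio first strictly decreases and then strictly increases, and $H''$ has at most two zeros on $[0,\infty)$.

Rolle's theorem already gives two zeros of $H''$ in $(0,x_p)$. It follows that $H''(0)>0$ and $H''(x_p)>0$, and that $H$ has no further zeros. As $H(r)\sim(\beta_p^p-1)r^p$ at infinity, we obtain

$$H(r)\ge c\,(1+br^2)^{s-2}r^2(r-x_p)^2,\qquad r\ge0. \tag{7}$$

Next let

$$D(r)=\Phi(1,r)-\Phi(1,-r)=(1+r)^p-|1-r|^p-2pr.$$

We have $D(0)=D'(0)=0$ and $D''>0$ on $(0,\infty)$. Moreover, $D(r)\sim2\binom p3r^3$ at zero and $D(r)\sim2pr^{p-1}$ at infinity. Hence

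$$D(r)\ge c\,(1+br^2)^{s-2}r^3,\qquad r\ge0. \tag{8}$$

For $x=re^{i\theta}$, the expression $\Phi(1,x)=(1+r^2+2r\cos\theta)^s-pr\cos\theta$ is convex in $\cos\theta$. Thus

$$\Phi(1,x)\le\phi(r)-\tfrac12(1-\cos\theta)D(r).$$

Since $|x-x_p|^2=(r-x_p)^2+2rx_p(1-\cos\theta)$, inequalities (7) and (8) give

$$(1+b|x|^2)^s-\Phi(1,x)\ge c\,(1+b|x|^2)^{s-2}|x|^2|x-x_p|^2.$$

This is (6) for $w=(1,\beta_px)$. The general case follows by homogeneity and continuity. ∎

**Lemma 2.** *For all sufficiently small $\epsilon>0$ there is a bounded random vector $\zeta=(\zeta_0,\zeta_1)\in\mathbb C^2$ such that*

$$E|w_0\zeta_0+w_1\zeta_1|^p=|w|^p\big(1-\epsilon q(w)\big),\qquad w\in\mathbb C^2\setminus\{0\}. \tag{9}$$

*Proof.* Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb C^2$. The Hopf map

$$\omega(w)=\big(|w_0|^2-|w_1|^2,\ 2\operatorname{Re}\bar w_0w_1,\ 2\operatorname{Im}\bar w_0w_1\big)$$

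carries $\sigma$ to the uniform measure on the unit sphere of $\mathbb R^3$. For unit vectors $w,u$ we have $|\langle w,u\rangle|^2=(1+\omega(w)\cdot\omega(u))/2$.

On the unit sphere, $q$ is therefore a product of two affine functions of $\omega(w)$. Write $q=q_0+q_1+q_2$, where $q_l$ is a real spherical harmonic of degree $l$ in $\omega(w)$. By the Funk–Hecke formula, with $P_l$ the Legendre polynomial,

$$\int|\langle w,u\rangle|^pq_l(u)\,d\sigma(u)=\mu_lq_l(w),\qquad \mu_l=\int_0^1t^sP_l(2t-1)\,dt.$$

The numbers

$$\mu_0=\frac1{s+1},\qquad\mu_1=\frac s{(s+1)(s+2)},\qquad\mu_2=\frac{s(s-1)}{(s+1)(s+2)(s+3)}$$

are positive because $s>1$. For small $\epsilon$, the function $\rho=1/\mu_0-\epsilon\sum_lq_l/\mu_l$ is positive, and

$$\int|\langle w,u\rangle|^p\rho(u)\,d\sigma(u)=1-\epsilon q(w),\qquad |w|=1.$$

Put $M=\int\rho\,d\sigma$, let $u$ have density $\rho/M$, and take $\zeta=M^{1/p}\bar u$. ∎

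Given any random vector $\zeta=(\zeta_0,\zeta_1)$, let $\zeta^{(1)},\dots,\zeta^{(n)}$ be independent copies of it, independent of the $X_i$. For $I\subset\{1,\dots,n\}$ put

$$Z_I=\prod_{i\in I}\zeta_1^{(i)}\prod_{i\notin I}\zeta_0^{(i)}.$$

**Lemma 3.** *Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $t>0$, and let $\zeta\in\mathbb K^2$ have a finite $p$-th moment. Suppose that $\Phi(a,x)\le E|a\zeta_0+tx\zeta_1|^p$ for all $a,x\in\mathbb K$. Then for all $Y\in G(p)$,*

$$\|T_n\|_p\le t^m\Big\|\sum_{|I|=m}Y_IZ_I\Big\|_p.$$

*Proof.* For $0\le k\le n$ put

$$F_k=\sum_{|I|=m}Y_I\prod_{i\le k,\ i\in I}t\zeta_1^{(i)}\prod_{i\le k,\ i\notin I}\zeta_0^{(i)}.$$

Write $F_{k-1}=a+x$, where $x$ collects the terms with $k\in I$. Then $F_k=a\zeta_0^{(k)}+tx\zeta_1^{(k)}$. Conditionally on $(X_i)_{i\ne k}$ and $(\zeta^{(i)})_{i<k}$, the variable $a$ is constant and $x$ has mean zero. Hence

$$E|F_{k-1}|^p=E\Phi(a,x)\le E|F_k|^p.$$

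It remains to note that $F_0=T_n$ and $F_n=t^m\sum Y_IZ_I$. ∎

**Lemma 4.** *Fix $\epsilon=\epsilon(p)>0$ small enough for Lemmas 1 and 2, and let $\zeta$ satisfy (9). Then for all $n\ge m\ge1$ and all complex numbers $y_I$,*

$$\Big\|\sum_{|I|=m}y_IZ_I\Big\|_p\le\min\big(1,\,C(p)m^{-1/4}\big)\Big(\sum_{|I|=m}|y_I|^2\Big)^{1/2}.$$

*Proof.* For $z\in\mathbb C$, define an operator on functions of $\zeta$ by

$$K_zf=E(f\bar\zeta_0)\,\zeta_0+z\,E(f\bar\zeta_1)\,\zeta_1.$$

We first show that, for some $\eta=\eta(p)>0$,

$$\|K_z\|_{L_{p'}\to L_p}\le1\quad\text{on the closed curve}\quad z=e^{i\theta+\eta\theta^2},\quad|\theta|\le\pi. \tag{10}$$

Let $\|f\|_{p'}\le1$ and $u=(Ef\bar\zeta_0,Ef\bar\zeta_1)$. If $u\ne0$, then Hölder's inequality and (9) give

$$|u|^2=E\big[f\,\overline{(u_0\zeta_0+u_1\zeta_1)}\big]\le|u|\big(1-\epsilon q(u)\big)^{1/p}.$$

So $|u|\le\exp(-\epsilon q(u)/p)$. If $v$ corresponds in the same way to a second function $f_1$, then $E[(K_zf)\bar f_1]=u_0\bar v_0+zu_1\bar v_1$. Since $q$ is homogeneous of degree zero, (10) will follow if we prove, for *unit* vectors $u,v$, that

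$$|u_0\bar v_0+zu_1\bar v_1|\le1+\frac\epsilon p\big(q(u)+q(v)\big). \tag{11}$$

Put $d=|u_0v_1-e^{i\theta}u_1v_0|$ and $\Delta=d^2+q(u)+q(v)$. We claim that

$$\theta^2|u_1v_1|\le C\Delta. \tag{12}$$

The left side is at most $\pi^2$, so we may assume that $\Delta$ is below a small threshold depending only on $p$. On the unit sphere, $q$ vanishes exactly on the two circles $\{w_1=0\}$ and $\{w_1=\xi w_0\}$. By compactness, each of $u,v$ is close to one of these circles. For vectors on different circles, $d=\xi/\sqrt{1+\xi^2}$ for every $\theta$. Hence $u$ and $v$ are close to the same circle.

Near the first circle, $|u_1-\xi u_0|$ and $|v_1-\xi v_0|$ are at least $\xi/2$. Then $|u_1|^2+|v_1|^2\le4\Delta/\xi^2$, which gives (12).

Near the second circle, $|u_1|,|v_1|\ge c$. Then $|u_1-\xi u_0|$ and $|v_1-\xi v_0|$ are at most $C\sqrt\Delta$. The identity

$$(1-e^{i\theta})u_1v_1=(u_1-\xi u_0)v_1-e^{i\theta}u_1(v_1-\xi v_0)+\xi\big(u_0v_1-e^{i\theta}u_1v_0\big)$$

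now yields $|\theta|\le C\sqrt\Delta$. This proves (12).

By Lagrange's identity, $|u_0\bar v_0+e^{i\theta}u_1\bar v_1|^2=1-d^2$. If $\eta\pi^2\le1$, the left side of (11) is therefore at most

$$1-\tfrac12d^2+2\eta\theta^2|u_1v_1|\le1-\tfrac12d^2+2\eta C\Delta.$$

Choosing $\eta$ so that also $2\eta C\le\min(1/2,\epsilon/p)$ proves (11), and hence (10).

Since $p'\le p$, Minkowski's integral inequality shows that a tensor product of contractions from $L_{p'}$ to $L_p$ is again a contraction (see [12]). Let $f$ now be a function of $\zeta^{(1)},\dots,\zeta^{(n)}$ with $\|f\|_{p'}\le1$. The polynomial

$$P(z)=E\big[(K_z^{\otimes n}f)\bar f\big]=\sum_{I\subset\{1,\dots,n\}}z^{|I|}\,|Ef\bar Z_I|^2$$

has modulus at most $1$ on the curve in (10). That curve winds once around zero, so Cauchy's formula gives

$$\sum_{|I|=m}|Ef\bar Z_I|^2\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-m\eta\theta^2}\,|i+2\eta\theta|\,d\theta\le Cm^{-1/2}.$$

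The same sum is also at most $P(1)\le1$. The lemma follows by the Cauchy–Schwarz inequality and duality. ∎

<u>Proof of Theorem 1.</u> The inequality $\beta_p>\sqrt{p-1}$ is part of Lemma 1. By (6) and (9), Lemma 3 applies with $\mathbb K=\mathbb C$, $t=\beta_p$ and the vector $\zeta$ of Lemma 4. Applying Lemma 4 conditionally on $X_1,\dots,X_n$ gives the right inequality in (3).

For the left inequality, put

$$x=x_p,\qquad y=\beta_p^2x^2,\qquad h=(1+x)^{p-1}-1,\qquad\lambda=\frac m{xh}.$$

Then $(1+y)^s=\phi(x)$ and $(1+h)^{p'}=(1+x)^p$. For $n>\lambda$, let the $X_i$ take the values $0$ and $1$, with $P(X_i=1)=\lambda/n$. Take the kernel

$$Y(z_1,\dots,z_m)=\prod_{j=1}^m(z_j-\lambda/n),$$

which belongs to $G(p)$. Put $N=\sum_iX_i$ and $W=(1+h)^N$. As $n\to\infty$,

$$E(T_nW)=\binom nm\Big(\frac{h\lambda}n\Big(1-\frac\lambda n\Big)\Big)^m\Big(1+\frac{h\lambda}n\Big)^{n-m}\longrightarrow\frac{(\lambda h)^m}{m!}e^{\lambda h}.$$

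We have $Ea^N\le e^{\lambda(a-1)}$ for $a>0$. Hölder's inequality therefore gives

$$\liminf_{n\to\infty}\|T_n\|_p\ge\frac{(\lambda h)^m}{m!}\exp\Big(\lambda h-\frac\lambda{p'}\big((1+x)^p-1\big)\Big). \tag{13}$$

To estimate $S_n$, suppose that $N\ge m$ and let $M=N+1$. We use $\sum_{k=M-m}^{M-1}\ln k\le\int_{M-m}^M\ln t\,dt$, followed by the weighted arithmetic–geometric mean inequality, to get

$$\binom Nm\le\kappa_m^2\,\frac{M^M}{m^m(M-m)^{M-m}}\le\kappa_m^2\,\frac{(1+y)^{N+1}}{y^m}.$$

The final bound is trivially true for $N<m$. Further,

$$S_n^2\le\sum_{j=0}^m\binom N{m-j}\Big(\frac{\lambda^2}n\Big)^j.$$

Each moment of $N$ is bounded in $n$, so the terms with $j\ge1$ tend to zero in $L_s$. Consequently,

$$\limsup_{n\to\infty}\|S_n\|_p\le\kappa_m\sqrt{1+y}\;y^{-m/2}\exp\Big(\frac\lambda p\big((1+x)^p-1-px\big)\Big). \tag{14}$$

The exponent in (13) minus the exponent in (14) equals

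$$\lambda\big(1+x+h-(1+x)(1+h)\big)=-\lambda xh=-m.$$

Dividing (13) by (14), we obtain

$$B^*(p,m)^{1/p}\ge\frac{(m/x)^me^{-m}}{m!}\cdot\frac{y^{m/2}}{\kappa_m\sqrt{1+y}}=\frac{\kappa_m\beta_p^m}{\sqrt{1+y}}.$$

Finally, $\sqrt{1+y}=\phi(x)^{1/p}\le1+x\le(p-1)^{1/(p-2)}$ by Lemma 1. ∎

<u>Proof of Theorem 2.</u> The function $2u^{-2}\ln(e^u-u)$ equals $1+u/3+O(u^2)$ near zero and tends to zero at infinity. So $1<\gamma<\infty$.

Substituting $x=u/p$ in the definition of $\beta_p$, with $u>0$ fixed and arbitrary, gives $\liminf_{p\to\infty}\beta_p^2/p\ge\gamma^2$. Since $(p-1)^{1/(p-2)}\to1$, the left inequality in (3) shows that the lower limit in (4) is at least $\kappa_m\gamma^m$.

Now fix $t>\gamma$. We claim that for all sufficiently large $p$,

$$\Phi(a,x)\le E|a+txg|^p,\qquad a,x\in\mathbb R. \tag{15}$$

By homogeneity, continuity and (8), it suffices to consider $a=1$ and $x=u/p>0$.

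Suppose first that $u\ge100$ and $p\ge100$. Then $px/(1+x)\ge50$. Since $t>1$ and $P(g\ge2)>1/50$, Bernoulli's inequality gives

$$E|1+txg|^p\ge\frac{(1+2x)^p}{50}\ge\frac{(1+x)^p}{50}\Big(1+\frac{px}{1+x}\Big)\ge\phi(x).$$

Suppose next that $0<u\le100$, and let $k$ be the largest even integer not exceeding $p$. Because $E(1+txg)^k\ge1$, we have

$$E|1+txg|^p\ge E(1+txg)^k=\sum_{j\ge0}\frac{k(k-1)\cdots(k-2j+1)}{p^{2j}}\cdot\frac{(t^2u^2/2)^j}{j!}.$$

The first factor in each term lies in $[0,1]$, equals $1$ for $j=0$, and tends to $1$ as $p\to\infty$. By dominated convergence, the sum is at least $e^{t^2u^2/2}-\delta_pu^2$, where $\delta_p\to0$ does not depend on $u\le100$. On the other hand,

$$\phi(x)\le e^u-u\le e^{\gamma^2u^2/2}\le e^{t^2u^2/2}-\tfrac12(t^2-\gamma^2)u^2.$$

This proves (15). Lemma 3 with $\mathbb K=\mathbb R$ and $\zeta=(1,g)$ now gives

$$\|T_n\|_p\le t^m\Big\|\sum_{|I|=m}Y_I\prod_{i\in I}g_i\Big\|_p. \tag{16}$$

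Let $l$ be the even integer in $[p,p+2)$. By [7, Corollary 7.36], every real element $F$ of the $m$-th Wiener chaos with $EF^2=1$ satisfies

$$EF^l\le(m!)^{-l/2}E\,\mathrm{He}_m(g)^l,$$

where $\mathrm{He}_m$ is the monic Hermite polynomial. By Wick's formula, $E\,\mathrm{He}_m(g)^l$ counts certain pairings of $ml$ points, so it is at most $(ml-1)!!$. Applying this in (16), conditionally on the $X_i$, we find

$$B^*(p,m)^{1/p}\le t^m\,\frac{((ml-1)!!)^{1/l}}{\sqrt{m!}}=(1+o(1))\,t^m\kappa_m\,p^{m/2},\qquad p\to\infty.$$

Letting $t$ decrease to $\gamma$ completes the proof. ∎

<u>Proof of Theorem 3.</u> For $\varepsilon\in\{-1,1\}^n$, degeneracy gives

$$E\big(T_n\mid X_i:\varepsilon_i=1\big)=\sum_{|I|=m}Y_I\prod_{i\in I}\frac{1+\varepsilon_i}2.$$

As a polynomial in $\varepsilon$, the right side has the coefficients $2^{-m}Y_I$ in degree $m$. Its mean square over $\varepsilon$ is thus at least $4^{-m}S_n^2$. Two applications of Jensen's inequality give $2^{-pm}ES_n^p\le E|T_n|^p$.

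To prove (5), we build kernels from harmonic multilinear polynomials, which are familiar from analysis on slices of the discrete cube [13]. Let $V$ be the space of real arrays $a=(a_J)$, indexed by the $m$-element subsets of $\{1,\dots,2m\}$, such that

$$\sum_{j\notin K}a_{K\cup\{j\}}=0\qquad\text{whenever }|K|=m-1. \tag{17}$$

Counting equations gives

$$\dim V\ge\binom{2m}m-\binom{2m}{m-1}=\frac1{m+1}\binom{2m}m.$$

For $a\in V$, the polynomial $P_a(z)=\sum_Ja_J\prod_{j\in J}z_j$ satisfies $\sum_j\partial_jP_a=0$. It is therefore unchanged when the same number is subtracted from all its arguments.

Fix $0<\delta\le1/5$ and put $\lambda=\delta^s$. For large $n$, let $X_1$ take each of the values $1,\dots,2m$ with probability $\lambda/n$, and the value $0$ otherwise. Define $Y(x_1,\dots,x_m)=a_{\{x_1,\dots,x_m\}}$ if the arguments are distinct and nonzero, and $Y=0$ otherwise. By (17), $Y\in G(p)$. If $N_j$ is the number of observations equal to $j$, then

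$$T_n=P_a(N_1,\dots,N_{2m}),\qquad S_n^2=\sum_Ja_J^2\prod_{j\in J}N_j.$$

As $n\to\infty$, the vector $(N_j)$ converges in law to a vector $\Pi=(\Pi_j)$ of independent Poisson variables with mean $\lambda$, and each of its moments stays bounded. Hence (1) implies

$$A^*(p,m)\,E\Big(\sum_Ja_J^2\prod_{j\in J}\Pi_j\Big)^s\le E|P_a(\Pi)|^p,\qquad a\in V. \tag{18}$$

We average (18) over a standard Gaussian vector $a$ in $V$, independent of $\Pi$.

Consider first the left side. The space $V$ is invariant under permutations of $\{1,\dots,2m\}$, so

$$Ea_J^2=\dim V\Big/\binom{2m}m\ge\frac1{m+1}.$$

Apply Jensen's inequality in $a$, and then keep only the event that $k$ of the $\Pi_j$ equal $1$ and the others equal $0$. For $m\le k\le2m$, the averaged left side of (18) is at least

$$A^*(p,m)\,(m+1)^{-s}e^{-2m\lambda}\binom{2m}k\Big(\delta^k\binom km\Big)^s. \tag{19}$$

For the right side, put $\tau=\delta/(1+\delta)$. Given $\Pi$, the variable $P_a(\Pi)=P_a(\Pi_1-\tau,\dots,\Pi_{2m}-\tau)$ is centred normal. Its variance is at most

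$$\sum_J\prod_{j\in J}(\Pi_j-\tau)^2\le\prod_{j=1}^{2m}\frac{\tau(1-\tau)+(\Pi_j-\tau)^2}{\sqrt{\tau(1-\tau)}}=\prod_{j=1}^{2m}\frac{\Pi_j^2+\delta(\Pi_j-1)^2}{\sqrt\delta}.$$

The $s$-th moment of each factor equals $e^{-\lambda}\delta^{s/2}(2+\Sigma)$, where

$$\Sigma=\sum_{l\ge2}\frac1{l!}\Big(\delta^{l-1}\big(l^2+\delta(l-1)^2\big)\Big)^s\le(e-2)(5\delta)^s.$$

Here we used $\delta^{l-2}(l^2+\delta(l-1)^2)\le\frac65\,l^2\,5^{2-l}<5$ for $l\ge2$. So the averaged right side of (18) is at most

$$E|g|^p\,e^{-2m\lambda}\,\delta^{sm}(2+\Sigma)^{2m}. \tag{20}$$

Take $k=\lfloor m/(1-\delta)\rfloor$, and let $\mathcal H(u)=-u\ln u-(1-u)\ln(1-u)$. By Stirling's formula, as $m\to\infty$,

$$\Big(\delta^k\binom km\Big)^{1/m}\to\frac\delta{1-\delta},\qquad\binom{2m}k^{1/m}\to\exp\Big(2\mathcal H\Big(\frac1{2-2\delta}\Big)\Big).$$

Comparing (19) with (20), we obtain

$$\limsup_{m\to\infty}A^*(p,m)^{1/m}\le(1-\delta)^s\big(2+(e-2)(5\delta)^s\big)^2\exp\Big(-2\mathcal H\Big(\frac1{2-2\delta}\Big)\Big).$$

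As $\delta\to0$, the right side equals $1-s\delta+O(\delta^2+\delta^s)$. This is less than $1$ for small $\delta$, because $s>1$. At $\delta=1/5$, the right side equals $(4/5)^s\exp(2-2\mathcal H(5/8))$. This is less than $2(4/5)^s$, because $\mathcal H(5/8)>0.66$. Both bounds in (5) follow. ∎

**References**

1. R. Ibragimov, Sh. Sharakhmetov. Moment inequalities for symmetric statistics (in Russian). arXiv preprint, May 2000.
2. E. Giné, R. Latała, J. Zinn. Exponential and moment inequalities for U-statistics. arXiv:math/0003228.
3. Y. Song, X. Chen, K. Kato. Approximating high-dimensional infinite-order U-statistics: statistical and computational guarantees. arXiv:1901.01163.
4. A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier 20 (1970), 335–402.
5. S. Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.
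6. D. Ferger. Optimal constants in the Marcinkiewicz–Zygmund inequalities. Statist. Probab. Lett. 84 (2014), 96–101.
7. S. Janson. Gaussian Hilbert Spaces. Cambridge University Press, 1997.
8. L. Larsson-Cohn. $L^p$-norms of Hermite polynomials and an extremal problem on Wiener chaos. Ark. Mat. 40 (2002), 133–144.
9. J. Bourgain. Walsh subspaces of $L^p$-product spaces. Séminaire d'analyse fonctionnelle, École Polytechnique, 1979–1980.
10. P. Ivanisvili, T. Tkocz. Comparison of moments of Rademacher chaoses. Ark. Mat. 57 (2019), 121–128.
11. A. Eskenazis, P. Ivanisvili. Polynomial inequalities on the Hamming cube. Probab. Theory Related Fields 178 (2020), 235–287.
12. W. Beckner. Inequalities in Fourier analysis. Ann. of Math. 102 (1975), 159–182.
13. Y. Filmus, E. Mossel. Harmonicity and invariance on slices of the Boolean cube. Probab. Theory Related Fields 175 (2019), 721–782.

**Abstract**

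We study the best constants in Khintchine's inequality for completely degenerate symmetric statistics of order $m$ in i.i.d. variables. For each fixed $p>2$, the best upper constant has exact order $m^{-p/4}\beta_p^{pm}$. The number $\beta_p$ is given by a one-variable maximum and exceeds the Gaussian value $\sqrt{p-1}$. For each fixed $m$, we find the asymptotics of the $p$-th root of this constant as $p\to\infty$. For each $p>2$, the best lower constant decays exponentially in $m$; its exact base is not determined.
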